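# Streaming logistic regression under a LASSO constraint: sharp rates and a batch-size threshold for the projected stochastic gradient process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected stochastic gradient process for logistic regression with $p$ standardized covariates whose coefficients lie in the unit $\ell_1$ ball. The process uses $n$ observations, at most $m$ per step. We determine, up to constants, the smallest worst-case excess risk over all deterministic batch sizes, averaging weights and step-sizes at most 4. The covariates are sub-Gaussian with correlation spectrum in $[\mu,2]$, the standardization is sufficiently accurate, $p$ is large and $n\le p^{2-2\gamma}$ for a fixed $\gamma>0$. A fixed small risk requires at least $p$ observations when $m=1$, but only $O(\ln p)$ when $m$ is of order $\ln p$. Under arbitrary collinearity, no batch size improves on the rate $(\ln p/n)^{1/3}$. For independent Gaussian covariates, a fixed sparse model and $m$ of order $\ln p$, learning starts at $n=p^{o(1)}\max(1,pe^{-mr^2/2})$, where $r$ is the largest absolute correlation between a covariate and the response.

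## 1 Introduction

A constrained regression can be fitted to a data stream by alternating a gradient step on a few new observations with a projection on the constraint set. Lalloué et al. (2019) proposed such a process for logistic regression, with covariates standardized online so that a LASSO constraint can be used. They proved its almost sure convergence in fixed dimension, for any numbers of observations per step. The purpose of the LASSO, however, is to learn when covariates outnumber observations. We ask whether the streaming process keeps this property. The answer depends on the number $m$ of observations per step.

Why should this number matter? In the usual bounds, batches at best preserve the accuracy obtained from a given number of observations (Dekel et al., 2012), and increasing the batch is often regarded as equivalent to decreasing the step-size (Smith et al., 2018). Under the assumptions of Section 2 (unit radius, sub-Gaussian covariates, accurate standardization, deterministic step-sizes at most 4), we prove that the situation is very different.

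First, for well-conditioned covariates and $m\le n\le p^{2-2\gamma}$, the best worst-case excess risk is of order
$$\min\Big\{1,\ \frac pn,\ \sqrt{\frac{\ln(e+p\sqrt m/n)}{m}}\Big\}.$$
Up to the logarithm, this is the better of the unconstrained rate for the whole sample and the LASSO rate for a single batch. Second, if the covariates may be collinear, no choice of batches reaches the rate $\sqrt{\ln p/n}$ of the constrained maximum likelihood estimator. Third, for a fixed sparse Gaussian model, we find the exact exponent of the sample size at which learning starts. On this scale, each additional observation per step divides that sample size by a constant factor.

The cause is that the projection subtracts a common threshold from all coefficients. This threshold is set by the noise of the current batch in the irrelevant coordinates, and it acts as a penalty that averaging does not remove.

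Several earlier results point to a weakness of Euclidean methods on the $\ell_1$ ball. Nemirovski et al. (2009) compare their upper bounds with those of mirror descent. Levy and Duchi (2019) prove lower bounds for linear gradient methods against adversarial losses. Xiao (2010) stresses that thresholding after each stochastic step gives poor sparsity. Other streaming algorithms do achieve a logarithmic dependence on $p$ (Agarwal et al., 2012; Steinhardt et al., 2014), so the loss found here is due to the process and not to streaming itself. To our knowledge, neither matching bounds over all schedules nor the exponential effect of the batch size were known for this process.

Our upper bound combines a standard one-step inequality (Lan, 2012), stages of geometric length (Friedlander and Schmidt, 2012; Hazan and Kale, 2014) and a thresholding estimate (Donoho and Johnstone, 1994). The lower bound treats each relevant coefficient as a queue, in the manner of Lindley (1952) and Kingman (1962).

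## 2 Study of the constrained process

Write $A'$ for the transpose of $A$ and $|x|$ for the Euclidean norm. Let $Z=(Z^1,\dots,Z^p,1)'$, where each $Z^j$ has mean 0 and variance 1, and let $\Sigma=E[ZZ']$. For $x\in\mathbb R^{p+1}$ put $\|x\|_1=\sum_{j\le p}|x^j|$. The constraint set is
$$K=\{x:\ \|x\|_1\le1,\ |x^{p+1}|\le1\},$$
and $\Pi$ is the Euclidean projection on $K$.

The response $S\in\{0,1\}$ satisfies $E[S\mid Z]=h(Z'\theta)$, with $h(u)=1/(1+e^{-u})$ and $\theta\in K$. The cost and the excess risk are
$$F(x)=E\big[\ln(1+e^{Z'x})-SZ'x\big],\qquad \mathcal E(x)=F(x)-F(\theta).$$

Fix $M\ge3$. For $\mu\in[0,1]$, let $\mathcal P(\mu)$ be the set of such laws for which $\mu I\preceq\Sigma\preceq2I$, and $E\exp((u'Z)^2/M^2)\le2$ whenever $u'\Sigma u=1$. Gaussian covariates satisfy the last condition.

At step $k$, a set $I_k$ of $m_k$ new independent observations is standardized with estimates computed from the past. This gives
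$$\tilde Z_i^j=D_k^j(Z_i^j-b_k^j)\quad(j\le p),\qquad \tilde Z_i^{p+1}=1.$$
The standardization is *$\delta$-accurate*, with $\delta\le1/2$, if $|D_k^j-1|\le\delta$ and $|b_k^j|\le\delta$ for all $j,k$. Starting from $X_1=0$, the process is
$$X_{k+1}=\Pi(X_k+a_kG_k),\qquad G_k=\frac1{m_k}\sum_{i\in I_k}e_i\tilde Z_i,\qquad e_i=S_i-h(\tilde Z_i'X_k).$$

An *$(n,m)$-schedule* is a deterministic choice of:

- batch sizes $1\le m_k\le m$ with $\sum_km_k\le n$;
- step-sizes $0\le a_k\le4$;
- an output $\hat X$ that is a convex combination of the iterates.

The Hessian of $F$ has norm at most $1/2$, so 4 is the usual stability bound. No monotonicity is required. The last iterate and all weighted averages are allowed.

For $u,\nu>0$ put $m_\nu=\min(m,\nu)$ and
$$\psi(u)=\min\{u,\sqrt{\ln(e+u)}\},\qquad \varphi(\nu)=\min\Big\{1,\ \frac{\psi(p\sqrt{m_\nu}/\nu)}{\sqrt{m_\nu}}\Big\}.$$
The function $\psi$ is nondecreasing and $\psi(u)/u$ is nonincreasing. Hence $\varphi$ is nonincreasing and $\nu\varphi(\nu)$ is nondecreasing. Also $\varphi$ is continuous and equals 1 on $(0,1]$. Let $\Phi\in(0,1]$ be the unique solution of
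$$\Phi=\varphi\big(n\max(\mu,\Phi)\big).\tag{1}$$

**Theorem 1.** *Let the standardization be $\delta$-accurate.*

*(a) For all $n,m,p,\mu$, there is an $(n,m)$-schedule such that, if $\delta^2\le\Phi/4$, then $E\,\mathcal E(\hat X)\le C\Phi$ for every law in $\mathcal P(\mu)$. The constant $C$ depends only on $M$.*

*(b) For each $\gamma\in(0,1)$ there are $c>0$ and $p_0$ with the following property. If $p\ge p_0$, $n\le p^{2-2\gamma}$ and $\delta\le c\Phi$, there is a law in $\mathcal P(\mu)$, with Gaussian covariates, under which every $(n,m)$-schedule has $E\,\mathcal E(\hat X)\ge c\Phi$.*

The second theorem concerns one fixed model. Let $x_0$ be the minimizer of $F$ among the vectors whose $p$ slopes are zero.

**Theorem 2.** *Let $Z^1,\dots,Z^p$ be independent $N(0,1)$. Suppose that exactly the first $s\ge1$ slopes of $\theta\in K$ are nonzero, and that $s$, these slopes and the intercept do not depend on $p$. Put $r=\max_j|\operatorname{corr}(Z^j,S)|$. Let $p\to\infty$ with*
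$$m=\lfloor\alpha\ln p\rfloor,\qquad n=\lfloor p^\beta\rfloor,\qquad \delta\to0,$$
*where $\alpha>0$ and $0<\beta<1$.*

*(a) If $\beta+\alpha r^2/2<1$, then for every sequence of $(n,m)$-schedules, $E|\hat X^j|\to0$ for all $j\le s$, and $\liminf EF(\hat X)\ge F(x_0)$.*

*(b) If $\beta+\alpha r^2/2>1$, then with $m_k=m$ and a suitable constant step-size, the averaged process satisfies $\limsup EF(\hat X)<F(x_0)$.*

Both theorems apply to standardization by running means and standard deviations. Suppose that $n\le p^2$ and that these estimates are initialized on $n_0\ge C\delta^{-2}\ln p$ additional observations. By Bernstein's inequality and a union bound, they are $\delta$-accurate at all steps with probability at least $1-p^{-2}$. Replacing them by the exact values from the first violation onwards changes the expected risk by $O(p^{-2})$, whereas
$$\Phi\ge\varphi(n)\ge n^{-1/2}\ge 1/p.$$
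Thus $n_0\ge C\ln p/\Phi$ suffices for Theorem 1(a), $n_0\ge C\ln p/\Phi^2$ for Theorem 1(b), and $n_0/\ln p\to\infty$ for Theorem 2.

The proofs are in Section 4.

## 3 Comparison of processes

Solving (1) gives the following orders for the best worst-case excess risk, when $\ln p\le n\le p^{2-2\gamma}$.

| Observations per step | Fixed $\mu>0$ | $\mu=0$ |
|---|---|---|
| One | $\min(1,p/n)$ | $\min(1,\sqrt{p/n})$ |
| Unrestricted | $(\ln p/n)^{1/2}$ | $(\ln p/n)^{1/3}$ |

The maximum likelihood estimator on $K$ has excess risk $O(\sqrt{\ln p/n})$ in both columns, by symmetrization and contraction (Bühlmann and van de Geer, 2011). The process therefore matches this rate with large batches and well-conditioned covariates. It cannot match it under arbitrary collinearity.

For $m\le n\le p^{1-\gamma}$, the two orders are
$$\min\Big\{1,\sqrt{\frac{\ln p}m}\Big\}\qquad\text{and}\qquad\min\Big\{1,\sqrt{\frac{\ln p}m}+\Big(\frac{\ln p}n\Big)^{1/3}\Big\}.$$
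The first does not depend on $n$. In this range, further batches improve the worst-case risk by at most a constant factor.

Finally, fix a target risk below the constant $c$ of Theorem 1(b). With one observation per step, $p$ observations do not suffice, whatever the admissible step-sizes and weights. With batches of size $C\ln p$, a total of $O(\ln p)$ observations suffices. Decreasing the step-size and increasing the batch thus lead to exponentially different sample sizes.

## 4 Proofs

Positive constants $c,C$ may change from line to line. We write $E_k,P_k$ for conditioning on the past at step $k$. We drop the index $k$, except in $m_k$, and ignore steps with $a=0$. Put
$$Y=X+aG,\quad X^+=\Pi Y,\quad \Delta=X^+-X,\quad \xi=G-E_kG,\quad \hat v=\frac1{m_k}\sum_{i\in I_k}e_i^2 .$$

### 4.1 One step of the process

Let $T_\tau$ be coordinatewise soft thresholding at level $\tau$. The projection clips the intercept and applies $T_\tau$ to the slopes, where $\tau\ge0$ is the smallest number such that $\sum_{j\le p}(|Y^j|-\tau)_+\le1$. Since $\tau\|X^+\|_1=\tau$,
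$$(Y-X^+)'(X^+-u)\ge\tau(1-\|u\|_1)\qquad(u\in K).\tag2$$
In any dimension, $|T_\tau y|$ is the distance from $y$ to the cube of half-side $\tau$, and this cube contains the ball of radius $\tau$. Hence, for $0\le\varepsilon\le1$,
$$|T_\tau(y+\zeta)|\le\big(|y|+|T_{(1-\varepsilon)\tau}\zeta|-\varepsilon\tau\big)_+.\tag3$$
Since $|e_i|\le1$, each coordinate of the noise is sub-Gaussian:
$$P_k(|\xi^j|>z)\le2e^{-cm_kz^2}.\tag4$$

There is $c_0>0$ such that
$$c_0\Sigma\preceq\nabla^2F(x)\preceq\Sigma/4\qquad(|x|\le3).\tag5$$
Indeed, if $u'\Sigma u=1$, the Cauchy–Schwarz inequality gives $E[(u'Z)^2\mathbf 1_{|x'Z|>C}]\le1/2$ for $C$ large, and $h'$ is bounded below on $[-C,C]$.

Define the linear map $U$ by
$$(Ux)^j=D^jx^j\quad(j\le p),\qquad (Ux)^{p+1}=x^{p+1}-\sum_{j\le p}D^jb^jx^j .$$
Then $x'\tilde Z=(Ux)'Z$. Moreover $|Ux|\le3$ on $K$ and $|Uy-y|\le4\delta$ on $K-K$. With $\tilde F=F\circ U$, we have $E_kG=-\nabla\tilde F(X)$.

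**Lemma 1.** *Let $a\le1/2$, $u\in K$ and $\Lambda=E_k[\xi'\Delta-|\Delta|^2/(4a)]$. Then*
$$E_k\tilde F(X^+)-\tilde F(u)+\frac{c_0\mu}4|X-u|^2\le\frac{|X-u|^2-E_k|X^+-u|^2}{2a}+\Lambda-(1-\|u\|_1)\frac{E_k\tau}a+C\delta^2 .$$

*Proof.* By (5) and the bound on $|Uy-y|$,
$$\tilde F(X^+)-\tilde F(u)\le\nabla\tilde F(X)'(X^+-u)+\tfrac12|\Delta|^2-\tfrac{c_0\mu}4|X-u|^2+C\delta^2 .$$
Since $a\nabla\tilde F(X)=X-Y+a\xi$, inequality (2) gives
$$a\nabla\tilde F(X)'(X^+-u)\le\tfrac12\big(|X-u|^2-|X^+-u|^2-|\Delta|^2\big)+a\xi'(X^+-u)-\tau(1-\|u\|_1).$$
Combine these bounds, using $a\le1/2$ and $E_k[\xi'(X-u)]=0$. ∎

### 4.2 Proof of Theorem 1(a)

Take $u=\theta$ in Lemma 1. By (5), $\tilde F(X^+)-\tilde F(\theta)\ge c\,\mathcal E(X^+)-C\delta^2$. Therefore
$$ca\,E\mathcal E(X^+)+E|X^+-\theta|^2\le(1-c\mu a)E|X-\theta|^2+2aE\Lambda+Ca\delta^2.\tag6$$
For every $z\ge0$, the bound $\|\Delta\|_1\le2$ and (4) give
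$$\Lambda\le2z+a\sum_{j\le p}E_k(|\xi^j|-z)_+^2+aE_k(\xi^{p+1})^2\le2z+\frac{Ca}{m_k}\big(pe^{-cm_kz^2}+1\big).$$

Let $\eta=\max(\mu,\Phi)$ and let $L\ge1$ be a large constant. A *stage* with parameter $\nu\ge1$ consists of $\lceil L/(\eta a)\rceil$ steps with
$$m_k=\min(m,\lfloor\nu\rfloor),\qquad a=m_k/(2\nu).$$
It uses at most $4L\nu/\eta$ observations. Choosing $z=0$ or $z=C\{\ln(e+p\sqrt{m_k}/\nu)/m_k\}^{1/2}$ shows that $\Lambda\le C\varphi(\nu)$ during the stage, whenever $\varphi(\nu)<1$.

Put $\nu_i=2^{-i}\eta n/(8L)$, so that $\varphi(\nu_i)\le 8L2^i\Phi$. If $\varphi(\nu_0)=1$, then $\Phi\ge1/(8L)$ and there is nothing to prove. Otherwise run the stages $\nu_I,\dots,\nu_1,\nu_0$ in this order, where $I$ is the last index with $\nu_I\ge1$. They use at most $n$ observations.

We claim that $\eta E|X-\theta|^2\le C\Phi$ at the beginning of the last stage. If $\eta=\Phi$, this holds because $|X-\theta|^2\le8$. If $\eta=\mu$, let $d_i$ be the value of $\mu E|X-\theta|^2$ after stage $\nu_i$, and let $d_{I+1}$ be its initial value. For $L$ large, (6) gives
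$$d_i\le d_{i+1}/4+C(\varphi(\nu_i)+\delta^2).$$
This inequality is trivial when $\varphi(\nu_i)=1$. As $d_{I+1}\le8=8\varphi(\nu_{I+1})$, we obtain $d_1\le C\Phi$.

Let $\hat X$ be the average of the iterates produced in the last stage. Sum (6) over this stage, whose step-sizes total at least $L/\eta$. By convexity,
$$E\mathcal E(\hat X)\le C(\Phi+\varphi(\nu_0)+\delta^2)\le C\Phi.\qquad∎$$

### 4.3 The threshold created by the irrelevant covariates

From now on the covariates are Gaussian. We assume that there is a set of at least $p/2$ *null* indices, whose covariates are independent of each other and of all remaining variables, including $S$. Put
$$\sigma=a/\sqrt{m_k},\qquad \hat\sigma=\sigma\sqrt{\hat v}\le4 .$$

We have $|e_i|\ge\frac12e^{-|X'\tilde Z_i|}$, and $X'\tilde Z_i$ is normal with bounded mean and variance. If $\hat v\le c$, at least half of the $e_i^2$ are at most $2c$. So, for every $\omega>0$, there is $c>0$ such that
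$$P_k(\hat v\le c)\le\omega^{m_k}.\tag7$$

**Lemma 2.** *Fix $\varepsilon\in(0,1/10)$ and $\gamma\in(0,1)$. Let $\delta\le\varepsilon$ and let $p$ be large. The following hold, with constants depending only on $\varepsilon$.*

*(i) There is a set $N_0$ of at least $cp$ null indices, determined by the past, on which $|X^j|\le C/p$ and $P_k(|a\xi^j|\ge c\sigma)\ge c$.*

*(ii) If $p\sigma\ge C$, then $P_k\big(\tau\ge c\sigma\sqrt{\ln(e+p\sigma)}\big)\ge1/4$.*

*(iii) If $p\sigma\ge p^{\gamma/2}$, then $P_k\big(\tau<(1-5\varepsilon)\hat\sigma\sqrt{2\ln(p\sigma)}\big)\le2p^{-2}$.*

*Proof.* Let $N_0$ be the fraction $\varepsilon$, rounded down, of the null indices with the smallest $|D^jX^j|$. Then $|X^j|\le C/p$ on $N_0$. Let $u$ be the unit vector proportional to $(D^jX^j)_{j\text{ null}}$, or zero if this vector vanishes. Its restriction $u_0$ to $N_0$ satisfies $|u_0|^2\le\varepsilon$.

The residuals depend on the null covariates only through their components along $u$. Condition on these components, on the other covariates and on the responses. The vector $(\sum_ie_iZ_i^j)_{j\in N_0}$ is then normal with covariance
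$$m_k\hat v\,(I-u_0u_0')\succeq(1-\varepsilon)m_k\hat v\,I .$$
Write it as an isotropic normal vector plus an independent normal vector, and condition also on the latter. The $Y^j$, $j\in N_0$, become independent normal variables with standard deviations at least $(1-2\varepsilon)\hat\sigma$. For a normal variable, the probability of exceeding a given level in absolute value is smallest when the mean is zero. Together with (7), this proves (i).

Let $\hat\ell=\sqrt{2\ln(p\hat\sigma)}$ and suppose that $p\hat\sigma\ge C$. Each $|Y^j|$, $j\in N_0$, exceeds $(1-3\varepsilon)\hat\sigma\hat\ell$ with conditional probability at least
$$P\big(|N(0,1)|\ge(1-\varepsilon)\hat\ell\big)\ge(p\hat\sigma)^{-1+3\varepsilon/2}.$$
The expected number of exceedances is therefore at least $32(p\hat\sigma)^\varepsilon/\hat\sigma$. By Chernoff's bound, there are at least $1/\hat\sigma$ of them, except with probability $\exp(-(p\hat\sigma)^\varepsilon)$. In that case $\sum_j(|Y^j|-\tau)_+\le1$ forces
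$$\tau\ge(1-3\varepsilon)\hat\sigma\hat\ell-\hat\sigma\ge(1-4\varepsilon)\hat\sigma\hat\ell .$$
Together with (7), this gives (ii).

Finally, Jensen's inequality gives $\hat v\ge\frac14\exp(-\frac2{m_k}\sum_i|X'\tilde Z_i|)$. Hence $\hat v\ge e^{-C\sqrt{\ln p}}$ with probability at least $1-p^{-2}$. In case (iii) we then have $\ln(p\hat\sigma)=(1-o(1))\ln(p\sigma)$, and (iii) follows. ∎

We also need a decomposition of the noise. Let $Z^j_\parallel$ be the $L^2$ projection of $Z^j$ on the span of the centred versions of $\theta'Z$ and $X'\tilde Z$, and let $\omega_j^2\le1$ be its variance. The span has dimension at most 2 and $\Sigma\preceq2I$, so $\sum_j\omega_j^2\le4$. The variable $Z^j-Z_\parallel^j$ is independent of the residual. Thus
$$\xi^j=D^j(g^j+f^j).\tag8$$
Here, given the residuals, $g^j$ is centred normal with variance at most $\hat v/m_k$. The term $f^j$ is the centred average of the $e_i(Z^j_{\parallel,i}-b^j)$. It is sub-Gaussian with scale $C(\omega_j+\delta)/\sqrt{m_k}$. All the $f^j$ are combinations, with bounded coefficients, of the same three centred averages, so $E_k\max_j|f^j|\le C/\sqrt{m_k}$.

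**Lemma 3.** *Let $H_i$ be adapted increments with $E_iH_i\le-\rho_i$ and $\|H_i-E_iH_i\|_{L^4}^2\le B\rho_i$, where $\rho_i\ge0$ and $B>0$ are deterministic. Then, for every $k$,*
$$E\max_{l\le k}\sum_{l\le i<k}H_i\le CB .$$

*Proof.* Let $M_q$ be the maximum of $|\sum_{l\le i<k}(H_i-E_iH_i)|$ over the $l$ such that $\sum_{l\le i<k}\rho_i\le2^qB$. The inequalities of Doob and Burkholder give $\|M_q\|_{L^4}\le C2^{q/2}B$. The maximum in the statement is at most $M_0+\sum_{q\ge1}(M_q-2^{q-1}B)_+$. Moreover
$$E(M_q-2^{q-1}B)_+\le EM_q^4/(2^{q-1}B)^3\le C2^{-q}B.\qquad∎$$

### 4.4 Proof of Theorem 1(b)

Fix $\varepsilon=\gamma/40$. Here $c,C$ depend only on $\gamma$. We choose a large constant $L$, then a small constant $c_*$, and finally take $p$ large.

**The law.** Put
$$\eta=\max(\mu,\Phi),\qquad d=c_*\Phi,\qquad s=\lceil\eta/d\rceil,\qquad t=1/(2s),$$
and assume $\delta\le d$. Since $\Phi\ge n^{-1/2}\ge p^{\gamma-1}$,
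$$d/4\le\eta t\le d/2,\qquad s\le2p^{1-\gamma}/c_*,\qquad 1/p\le d .$$
The first $2s$ covariates form $s$ independent pairs, each with correlation $1-\eta$ and covariance matrix $\Sigma_0$. The other indices are null. Let $\theta$ equal $(t,-t)$ on each pair and zero elsewhere. This law belongs to $\mathcal P(\mu)$, and $\Sigma\theta=\eta\theta$, $|\theta|^2=t$.

Write $y$ for the restriction of $X$ to a pair. We shall prove that, at every step,
$$E\sum_{\text{pairs}}|y|\le1/4.\tag9$$
This implies $E[\theta'\hat X]\le\sqrt2\,t/4\le|\theta|^2/2$. By (5) and Jensen's inequality,
$$E\mathcal E(\hat X)\ge\frac{c_0\eta}{2|\theta|^2}E\big(\theta'(\theta-\hat X)\big)^2\ge\frac{c_0\eta t}8\ge\frac{c_0c_*}{32}\Phi,$$
which is the assertion.

**The mean increment.** Put $A=E_kh'(X'\tilde Z)\le1/4$. Gaussian integration by parts gives, for a pair and for a null index $j$,
$$E_kG^{\rm pair}=-A\Sigma_0y+q,\quad |q|\le Cd,\qquad\quad |E_kG^j|\le C(|X^j|+\delta).\tag{10}$$
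Since $a\le4$, we have $|(I-aA\Sigma_0)y|\le|y|$.

Put $\rho=\sigma\psi(p\sigma)$ and $\nu=L\eta n$. Call a step *slow* if $a\le m_k/\nu$. Then
$$d\sum_{\text{slow}}a_k\le\frac d{L\eta}\le\frac{4t}L.\tag{11}$$
For any other step, $m_k\le4m_\nu$ and $\sigma\ge\sqrt{m_k}/\nu$. The monotonicity properties of $\psi$ give
$$\frac\rho a\ge\frac{\psi(p\sqrt{m_k}/\nu)}{\sqrt{m_k}}\ge\frac{\varphi(\nu)}2\ge\frac\Phi{2L},\qquad\text{so that}\qquad ad\le2Lc_*\rho.\tag{12}$$

**A queue for each pair.** Define
$$w(y)=\sqrt{|y|^2+t^2/64},\qquad V(x)=\sum_{j\text{ null}}\sqrt{(x^j)^2+p^{-2}},\qquad W=\Big(w(y)-\frac{V(X)}{2p}-\frac t4\Big)_+ .$$
On $K$ we have $0\le V\le2$. Hence $W_1=0$ and
$$|y|\le W+t/4+1/p.\tag{13}$$

Suppose that $|y^+|\le(z-\tau')_+$ for some $z,\tau'\ge0$. Then either $w(y^+)\le t/4$, or $w(y^+)\le\sqrt{z^2+t^2/64}-\tau'/2$. Consequently $W^+\le(W+H)_+$ for any
$$H\ge\sqrt{z^2+t^2/64}-w(y)-\frac{\tau'}2+\frac{V(X)-V(X^+)}{2p}.\tag{14}$$
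It follows that $W_k\le\max_{l\le k}\sum_{l\le i<k}H_i$. If the steps are divided into groups, this maximum is at most the sum of the corresponding maxima within the groups. We divide them according to $\sigma$, with $\sigma_0=p^{-1+\gamma/2}$.

**Steps with $\sigma\le\sigma_0$.** By (3), we may take $z=|Y^{\rm pair}|$ and $\tau'=\tau$. The Hessian of $w$ has norm at most $8/t$, so (4) and (10) give
$$E_kw(Y^{\rm pair})-w(y)\le Cad+C\sigma^2/t .$$
Here $\sigma^2\le\sigma_0\rho$ and $\sigma_0=o(t)$, so the last term is $o(\rho)$. Let $C_0$ be a large constant.

If $p\sigma>C_0$, take
$$H=w(Y^{\rm pair})-w(y)-\tfrac12\min(\tau,\rho)+1/p .$$
By Lemma 2(ii), $E_k\min(\tau,\rho)\ge c\rho$, while $1/p\le\rho/C_0$.

If $p\sigma\le C_0$, the threshold need not be positive at a given step, and we use $V$. Since $V(Y)-V(X^+)\le p\tau$, condition (14) holds with
$$H=w(Y^{\rm pair})-w(y)-\frac{V(Y)-V(X)}{2p}.$$
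We claim that
$$E_k[V(Y)-V(X)]/p\ge c\rho-Cad.\tag{15}$$
By (10), $V(E_kY)\ge V(X)-Cpad$. If $a\delta>1/p$, then $\rho\le p\sigma^2\le C_0^2ad$, and (15) follows from Jensen's inequality.

If $a\delta\le1/p$, then $|E_kY^j|\le C/p$ for $j\in N_0$. On any interval $[-C/p,C/p]$, the second derivative of $\sqrt{x^2+p^{-2}}$ is at least $cp$. By Lemma 2(i), each $j\in N_0$ therefore contributes to $E_kV(Y)-V(E_kY)$ at least
$$cp\,E_k\min\{(a\xi^j)^2,p^{-2}\}\ge cp\sigma^2\ge c\rho.$$
The other contributions are nonnegative. This proves (15).

In both cases,
$$E_kH\le Cad-c\rho,\qquad \|H-E_kH\|_{L^4}^2\le C(\sigma+\rho)^2\le C\sigma_0\sqrt{\ln p}\;\rho .$$
For steps that are not slow, (12) absorbs $Cad$ into $c\rho/2$ when $c_*$ is small. For slow steps, we remove $Cad$ from $H$ and count it separately by (11). By Lemma 3, the expected maximum for this group is then at most $C\sigma_0\sqrt{\ln p}=o(t)$ per pair.

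**Steps with $\sigma>\sigma_0$.** Such a step can move a coefficient by much more than $t$. We show that it does so for very few pairs. Put $\ell=\sqrt{2\ln(p\sigma)}$, which is of order $\sqrt{\ln p}$. Write $Y^{\rm pair}=y^\circ+\zeta$, where:

- if $4m_k\le\varepsilon^2\ell^2$, then $\zeta=aG^{\rm pair}$;
- otherwise, $\zeta=a\xi^{\rm pair}+aq\,\mathbf 1_{\text{not slow}}$.

In both cases $|y^\circ|\le|y|+Cad\,\mathbf 1_{\rm slow}$. Put $J=|T_{(1-\varepsilon)\tau}\zeta|$. By (3) and (14), we may take
$$H=J+1/p-\varepsilon\tau/2+Cad\,\mathbf 1_{\rm slow}.$$
The last term is again counted by (11).

We claim that
$$P_k(J>0)\le C(p\sigma)^{-1+18\varepsilon}\tag{16}$$
for all pairs except at most $C$ of them, and that $P_k(J>0)\le Cp^{-c}$ for the exceptional ones. By Lemma 2(iii), it suffices to bound the probability that a coordinate of $\zeta$ satisfies
$$|\zeta^j|>(1-6\varepsilon)\hat\sigma\ell.\tag{17}$$

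Suppose first that $4m_k\le\varepsilon^2\ell^2$. By the Cauchy–Schwarz inequality, $|\zeta^j|\le(1+\varepsilon)\hat\sigma(\chi+\sqrt{m_k})$, where $\chi^2=\sum_i(Z_i^j)^2$. So (17) implies $\chi>\sqrt{m_k}+(1-8\varepsilon)\ell$. By Gaussian concentration, this has probability at most $(p\sigma)^{-1+16\varepsilon}$.

Suppose next that $4m_k>\varepsilon^2\ell^2$. By (7), $\hat\sigma\ge c\sigma$ except with probability $p^{-2}$. On this event, (12) gives $a|q|\mathbf 1_{\text{not slow}}\le\varepsilon\hat\sigma\ell$ if $c_*$ is small. Then (17) requires $|a\xi^j|\ge c\sigma\ell$, which has probability at most $Cp^{-c}$ by (4).

To obtain (16), use (8). All but $C$ indices have $\omega_j$ below any prescribed small constant. For these indices, and for $c_*$ small, $a|f^j|\le\varepsilon\hat\sigma\ell$ except with probability $Cp^{-2}$. Then (17) requires $a|g^j|>(1-9\varepsilon)\hat\sigma\ell$, which has probability at most $2(p\sigma)^{-1+18\varepsilon}$. The claim is proved.

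Divide these steps into $O(\ln p)$ groups of the form $\sigma_*\le\sigma<2\sigma_*$. For one group and one pair, the maximum $Q$ of the terminal sums starts at zero. At the steps of the group it obeys
$$Q^+=(Q+J+1/p-\varepsilon\tau/2)_+ .$$
Let $\kappa=1/(\sigma_*\sqrt{\ln p})$ and $\Omega(x)=e^{\kappa x}-1$. Since $\Omega((x-u)_+)\le e^{-\kappa u}\Omega(x)$ for $x,u\ge0$,
$$\Omega(Q^+)\le\Omega(Q)\,e^{\kappa(J+1/p-\varepsilon\tau/2)}+\Omega(J+1/p).\tag{18}$$

The bounds on $\zeta$ used above show that $e^{\kappa|\zeta|}$ has conditional $L^{1/\varepsilon}$ norm at most $C$. By Hölder's inequality,
$$E_k\Omega(J+1/p)\le CP_k(J>0)^{1-\varepsilon}+2\kappa/p .$$
This is $o(1)$ for every pair. By (16), its sum over the pairs is at most $Cs(p\sigma_*)^{-1+19\varepsilon}+Cp^{-c}$.

By Lemma 2(ii), $E_ke^{-\kappa\varepsilon\tau/2}\le1-c$. So the factor multiplying $\Omega(Q)$ in (18) has conditional expectation at most $1-c/2$. Sum (18) over the pairs, iterate, and use $Q\le\Omega(Q)/\kappa$. At every step,
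$$E\sum_{\text{pairs}}Q\le C\sqrt{\ln p}\,\big(sp^{-1+19\varepsilon}+p^{-c}\big).$$
Since $s\le2p^{1-\gamma}/c_*$ and $19\varepsilon<\gamma/2$, the sum over all these groups is $o(1)$.

**End of the proof.** Choose $L$ so that the terms counted by (11) total at most $t/8$ per pair. By (13) and $st=1/2$,
$$E\sum_{\text{pairs}}|y|\le s\Big(\frac t4+\frac t8+o(t)\Big)+o(1)=\frac3{16}+o(1).$$
All bounds are uniform over the schedules, so (9) holds for large $p$. ∎

### 4.5 Proof of Theorem 2

Let $s_0$ be the standard deviation of $S$, and put $v(x)=E(S-h(x'Z))^2$. This function is bounded below by a positive constant, and
$$E_k|\hat v-v(X)|\le C(m_k^{-1/2}+\delta).\tag{19}$$
For $\beta'\in(0,1)$, put $\lambda=\sqrt{2(1-\beta')/\alpha}$. By Lemma 2(iii), for every fixed $\varepsilon\in(0,1/10)$, a step with $a\ge p^{-\beta'}$ satisfies
$$\tau/a\ge(1-6\varepsilon)\lambda\sqrt{\hat v\,m/m_k}\tag{20}$$
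with conditional probability tending to 1, uniformly over such steps.

**(a)** Choose $\beta'>\beta$ such that $\lambda>r$, and then $\varepsilon$ such that $(1-7\varepsilon)\lambda>r$. Let $y$ be the vector of the first $s$ coordinates of $X$, and let $\mathbf r=(\operatorname{corr}(Z^j,S))_{j\le s}$. The steps with $a<p^{-\beta'}$ increase $E|y|$ by at most $Cnp^{-\beta'}=o(1)$ in total.

Consider any other step. On the first $s$ coordinates,
$$E_kG=-Ay+s_0\mathbf r+O(\delta),\qquad A=E_kh'(X'Z).$$
We use three bounds.

- We have $1/8\le A\le1/4$, because $h'(u)\ge(1-u^2/4)/4$ and $|X|^2\le2$.
- We have $|\mathbf r|\le Eh'(\theta'Z)/s_0\le s_0\le1/2$, because $Eh'(\theta'Z)=E\operatorname{Var}(S\mid Z)$.
- We have $\sqrt{v(X)}\ge s_0-|y|/4$, because the prediction obtained by setting $y=0$ is independent of $S$.

Put $s_1=\min(s_0,\sqrt{v(X)})$. The first $s$ coordinates of $Y$ are $y^\circ+\zeta$, where
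$$y^\circ=(1-aA)y+a(s_0-s_1)\mathbf r,\qquad \zeta=a\big(s_1\mathbf r+(\xi^j)_{j\le s}+O(\delta)\big).$$
The three bounds give $|y^\circ|\le|y|$. By (3),
$$|y^+|\le(|y|-\varepsilon\tau)_++J,\qquad J=|T_{(1-\varepsilon)\tau}\zeta| .$$

If $m_k\ge\sqrt{\ln p}$, then $(\xi^j)_{j\le s}\to0$ in $L^2$. By (19) and (20), $(1-\varepsilon)\tau/a\ge r\sqrt{v(X)}\ge rs_1$ with probability tending to 1. If $m_k<\sqrt{\ln p}$, then $\tau/a\to\infty$ in probability, by (7) and (20).

In both cases $\zeta/a$ is bounded in $L^2$, so $E_kJ=o(a)$ uniformly. Also $\varepsilon\tau\ge ca$ with probability at least $1/2$. Since $|y|\le1$,
$$E_k|y^+|\le(1-ca)|y|+o(a).$$
By induction, $\sup_kE|y_k|\to0$, which proves the first assertion.

The function $F$ is 1-Lipschitz. If the first $s$ slopes of $x$ vanish, then $F(x)\ge F(x_0)$, by Jensen's inequality applied to the null covariates. The second assertion follows.

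**(b)** Choose $\beta'\in(0,\beta)$ such that $\lambda<r$. Run $N=\lfloor n/m\rfloor$ steps with $a=p^{-\beta'}$, so that $aN\to\infty$. Since $\varepsilon$ is arbitrary in (20), (19) gives
$$E_k\tau/a\ge\lambda\sqrt{v(X)}-o(1).$$

We next show that $\Lambda\le\lambda\sqrt{v(X)}+o(1)$. In (8), the terms $f^j$ contribute $O(m^{-1/2})$ to $\Lambda$, as does the intercept. Put $z=\lambda\sqrt{\hat v}$ and write $g^j=(g^j-T_zg^j)+T_zg^j$. Since $\|X^+\|_1\le1$,
$$\sum_{j\le p}D^jg^j\Delta^j-\frac{|\Delta|^2}{4a}\le(1+\delta)\Big(z+\sum_{j\le p}|g^jX^j|\Big)+Ca\sum_{j\le p}(T_zg^j)^2 .$$
The first sum on the right has expectation at most $m^{-1/2}$. The last term has expectation at most $Cap\,e^{-\lambda^2m/2}/m=O(1/m)$. With (19), this proves the bound on $\Lambda$.

Let $\langle\cdot\rangle$ denote the expectation of the average over $k\le N$. Apply Lemma 1 with $\mu=1$, noting that $\tilde F=F+O(\delta)$ on $K$. For $u\in K$,
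$$\big\langle F(X_{k+1})\big\rangle+\frac{c_0}4\big\langle|X_k-u|^2\big\rangle\le F(u)+\lambda\|u\|_1\big\langle\sqrt{v(X_k)}\big\rangle+o(1).\tag{21}$$

Put $B=F(x_0)-\langle F(X_{k+1})\rangle$. By symmetry of the normal law, $ES$ lies between $1/2$ and $h(\theta^{p+1})$, so $x_0\in K$. Taking $u=x_0$ in (21) gives
$$B\ge\tfrac{c_0}4\langle|X_k-x_0|^2\rangle-o(1).$$

Suppose that $\liminf B\le0$. Along a subsequence, $B\to0$ and $\langle|X_k-x_0|^2\rangle\to0$. Hence $\langle\sqrt{v(X_k)}\rangle\to s_0$.

Choose $j$ with $|\operatorname{corr}(Z^j,S)|=r$. Let $u$ be $x_0$ with its $j$-th slope replaced by $\pm\varepsilon$, using the sign of this correlation. Then $F(u)\le F(x_0)-\varepsilon rs_0+\varepsilon^2/8$. In the limit, (21) gives
$$\varepsilon(r-\lambda)s_0\le\varepsilon^2/8,$$
which is false for small $\varepsilon$. Thus $\liminf B>0$, and convexity of $F$ gives the result for the averaged process. ∎

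## Conclusion

We have determined the worst-case accuracy of the projected stochastic gradient process on the unit LASSO ball, as a function of the sample size, the dimension, the batch size and the conditioning. With small batches, the process loses the logarithmic dependence on the dimension for which the constraint is used. An optimal schedule is piecewise constant: the batch is doubled until it reaches its allowed maximum, and only then is the step-size halved.

The lower bounds concern the excess risk of averages of the iterates, for deterministic step-sizes at most 4. They do not cover longer or data-dependent steps, a varying radius, or a later rescaling of the output. In particular, they do not address the cosine criterion used by Lalloué et al. (2019).

## Résumé

Pour la régression logistique sur la boule unité $\ell_1$, nous déterminons, à constantes près, le meilleur excès de risque dans le pire cas du gradient stochastique projeté. Les covariables sont sous-gaussiennes, de spectre de corrélation majoré par 2 et standardisées avec une précision suffisante. Les pas sont déterministes et majorés par 4, $p$ est grand et $n\le p^{2-2\gamma}$. Un petit risque fixé demande au moins $p$ observations si elles sont introduites une à une, contre $O(\ln p)$ par lots de taille logarithmique. Pour un modèle parcimonieux fixé à covariables gaussiennes indépendantes, nous obtenons l'exposant exact de la taille d'échantillon à partir de laquelle l'apprentissage commence.
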